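\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,float,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\GG}{\mathbb G}
\newcommand{\cW}{\mathcal W}
\newcommand{\cT}{\mathcal T}
\newcommand{\cI}{\mathcal I}
\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\diag}{diag}
\numberwithin{equation}{section}

\title{Releasing the whole spectrum of a large-dimensional\\ sample covariance matrix under differential privacy}
\author{Claude}
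\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inference on large covariance matrices relies on fine fluctuations of the sample eigenvalues, which are erased when each eigenvalue is privatized by added noise. We show that this loss can be avoided. For Gaussian data with dimension comparable to $n$, we construct an $\eps$-differentially private mechanism whose output has, up to a polynomially small total variation error, the joint law of \emph{all} sample eigenvalues of $n$ observations. It uses $\widetilde O(\min\{\sqrt n/\eps^2,\,n^{3/4}/\eps\})$ additional observations, and this is optimal up to logarithmic factors. Thus, for $\eps$ above $n^{-1/4}$ by a polylogarithmic factor, one release supports every eigenvalue-based procedure at a vanishing relative cost in sample size. The main step is a result on Wishart matrices: uniformly over population covariances of polynomial condition number, an explicit statistic of $\widetilde O(\sqrt n)$ bits is approximately sufficient for the sample spectrum. The exponent $1/2$ cannot be improved.
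\end{abstract}

\tableofcontents

\section{Introduction}

Many procedures of multivariate analysis see the data only through the eigenvalues of the sample covariance matrix. When the dimension $d$ is comparable to the sample size $n$, random matrix theory describes these eigenvalues very precisely. For the problem
\begin{equation}\label{H}
H_0:\Sigma=I_d\quad\text{versus}\quad H_1:\Sigma\ne I_d,
\end{equation}
the corrected likelihood ratio test \cite{BJYZ} uses the fact that averages over the spectrum fluctuate only at order $n^{-1}$ \cite{BS}. The largest-root test uses the Tracy--Widom law at scale $n^{-2/3}$ \cite{J}.

Sang, Zeng, Zhu and Zheng \cite{SZZZ} studied \eqref{H} under differential privacy (DP) \cite{DMNS}. In their scheme a curator publishes a privatized spectrum, withholds the eigenvectors, and leaves analysts to run their own tests. They add Laplace noise of order $1/\eps$ to each eigenvalue and prove a central limit theorem for the result. The noise raises the fluctuations of spectral averages from $n^{-1}$ to $n^{-1/2}$ and hides the edge of the spectrum. Privacy holds with high probability over the data.

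Their scheme raises a basic question. \emph{Can a private spectrum be as good as a real one for every purpose at once, and what does that cost?} We take ``as good'' to mean that the published vector has the joint law of the sample eigenvalues of $n$ observations, up to a small total variation error, whatever $\Sigma$ is. The cost is the number $m$ of additional observations that the curator needs. For Gaussian data with $d\lesssim n$ and polynomially small error, we show that, up to logarithmic factors,
\begin{equation}\label{rate}
m\asymp\min\Big\{\frac{p}{\eps^2},\ \frac{\sqrt{np}}{\eps}\Big\},\qquad p=\min\{d,\sqrt n\}.
\end{equation}
Privacy here is pure and holds on every dataset. When $d\asymp n$, the relative cost $m/n$ vanishes for $\eps$ above $n^{-1/4}$ and diverges for $\eps$ below it, again up to logarithms.

The cost \eqref{rate} stops growing with the dimension at $d=\sqrt n$. The reason is a property of Wishart matrices that does not involve privacy. We show that the spectrum can be cut into about $\sqrt n$ data-dependent blocks so that a few power sums per block carry essentially all its information about $\Sigma$. The rest can be resampled from a law that does not depend on $\Sigma$. No limiting spectral distribution or regularity of its edges is assumed, so cusps, critical spikes and diverging numbers of outliers are all covered.

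\subsection{Related work and discussion}

Laplace noise on eigenvalues was used earlier for covariance estimation in \cite{ADKMV}. Methods for monotone and black-box statistics \cite{FDY,LRSS,BLMS} estimate a real-valued statistic, and \cite{BLMS} applies them to a single eigenvalue. They bound an estimation error and do not reproduce a joint law.

Our accuracy criterion is that of private sampling \cite{RSSS}. The closest result we know is due to Zare Moayedi, Yassaee and Ebrahimi \cite{ZYE}. Under approximate DP, they generate $n$ Gaussian observations from $\widetilde O(n+d\sqrt n/\eps)$, and they show that this is optimal. For $d\asymp n$ and constant $\eps$, their sampler yields a private spectrum from about $n^{3/2}$ observations. Theorem~\ref{T2} needs $n+\widetilde O(\sqrt n)$. On the other hand, the procedures of \cite{SZZZ,ZYE} run in polynomial time and ours does not. Also, \cite{SZZZ} allows sub-Gaussian data and \cite{ZYE} needs no bounds on $\Sigma$.

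On the random matrix side, the likelihood ratio of a subcritical spike is asymptotically a function of a linear spectral statistic \cite{OMH}. Theorem~\ref{T1} is a global, nonasymptotic statement in this direction. Local moments appear in \cite{LY} for separated spectral clusters and in \cite{HJW} for discrete distributions. Our intervals \eqref{Ii} are a finite-difference form of Stein's estimator \cite{St}, whose limiting behavior is related to the results of \cite{LP}. Lemma~\ref{HCIZ} uses the Schwinger--Dyson method for matrix integrals \cite{CGM} and the idea of truncating the Taylor series of a log-partition function \cite{Ba}.

To privatize the short statistic we use an auxiliary conversion, Lemma~\ref{convert}, which we prove in full. It combines resampling by rotations \cite{AGHSV,ZYE}, stabilization over subsets in the spirit of \cite{FDY,LRSS}, and the exponential mechanism \cite{MT}. Its analysis uses a variant of the Klartag--Regev sampling theorem \cite{KR}, obtained by the heat-flow method of \cite{CLL}. The lower bound adapts fingerprinting and score arguments \cite{BUV,CWZ}. The contributions of this paper are Theorems~\ref{T1}--\ref{T3}.

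\subsection{Organization}

Section~\ref{S2} fixes notation and recalls known facts. Section~\ref{S3} presents the sufficient statistic, the private release, the lower bounds and the consequences for testing. Section~\ref{S4} lists limitations. Appendix~\ref{AA} proves the main results, and Appendix~\ref{AB} proves two lemmas on the orthogonal group.

\section{Notation and preliminaries}\label{S2}

\subsection{Notation}

The letters $c,C$ stand for positive universal constants whose values may change; constants with subscripts are fixed. We write $[n]=\{1,\dots,n\}$, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$ for the spectral and Frobenius norms. For a matrix $X$, $X_J$ consists of the rows in $J$ and $X_{-J}$ of the other rows. The law of $Y$ is $\mathcal L(Y)$, and $\TV$ is total variation distance. Throughout, $0<\eps\le1$ is the privacy parameter, $0<\delta\le1/2$ is an \emph{accuracy} parameter, $\kappa\ge1$, and
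\[
K=n\wedge d,\qquad M=n\vee d,\qquad p_*=K\wedge\sqrt M,\qquad L=\lceil C_0\log(2M\kappa/\delta)\rceil,
\]
where $C_0$ is sufficiently large.

\subsection{Review on differential privacy}

\begin{definition}[\cite{DMNS}]
A mechanism $\mathcal M$ on $\RR^{N\times d}$ is $\eps$-DP if $\PP\{\mathcal M(X)\in S\}\le e^\eps\PP\{\mathcal M(X')\in S\}$ for every measurable $S$ and all $X,X'$ that differ in one row.
\end{definition}

Randomized post-processing preserves this property. We also use the following fact.

\begin{lemma}[Subsampling \cite{BBG}]\label{sub}
An $\eps_0$-DP mechanism applied to $N_0$ rows drawn without replacement from $N$ rows is $\log\{1+(e^{\eps_0}-1)N_0/N\}$-DP.
\end{lemma}

\subsection{Preliminaries in random matrix theory}

Let $X\in\RR^{n\times d}$ have independent $\mathcal N(0,\Sigma)$ rows with $\Sigma\succ0$. Write $X^\top X=\sum_{i\le K}\lambda_iv_iv_i^\top$ with $\lambda_1>\dots>\lambda_K>0$, and give the columns of $V=(v_1,\dots,v_K)$ independent random signs. We denote the law of $\lambda=(\lambda_1,\dots,\lambda_K)$ by $\cW_n(\Sigma)$. These eigenvalues are not divided by $n$. The centered scatter matrix of $n+1$ observations from $\mathcal N(\mu,\Sigma)$ has the same law as $X^\top X$.

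\begin{lemma}[Joint density \cite{Mu,Uh}]\label{dens}
Put $A=\Sigma^{-1}/2$ and $\nu=(M-K-1)/2$. With respect to Lebesgue measure times the invariant probability measure $dV$ on orthonormal $K$-frames, $(\lambda,V)$ has density proportional to
\[
\omega(\lambda)\exp\Big(-\sum_{i}\lambda_i\,v_i^\top Av_i\Big),\qquad
\omega(\lambda):=\prod_i\lambda_i^{\nu}\prod_{i<j}|\lambda_i-\lambda_j|.
\]
\end{lemma}

For symmetric $k\times k$ matrices $G$ and $E$, the Harish-Chandra--Itzykson--Zuber integral is $\cH(G,E)=\int_{O(k)}\exp\{\Tr(GOEO^\top)\}\,dO$, where $dO$ is Haar probability measure.

\section{Privatized release of the spectrum}\label{S3}

\begin{assumption}[Gaussian data]\label{A1}
The observations are independent $\mathcal N(\mu,\Sigma)$ vectors, where $\mu\in\RR^d$ is arbitrary and $\Sigma\in\Theta_\kappa:=\{\Sigma:\kappa^{-1}I_d\preceq\Sigma\preceq\kappa I_d\}$.
\end{assumption}

This assumption is used for accuracy only. The upper bounds depend on $\kappa$ only through $\log\kappa$.

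\begin{definition}
A mechanism $\mathcal M:\RR^{N\times d}\to\RR^K$ is a \emph{$\delta$-accurate release of $\cW_n$} if $\TV\{\mathcal L(\mathcal M(X)),\cW_n(\Sigma)\}\le\delta$ whenever Assumption~\ref{A1} holds. The law is taken over both the data and the mechanism.
\end{definition}

\subsection{A short sufficient statistic}\label{S31}

For a spectrum $\lambda$ with distinct positive entries, let $U_i=\nu\log\lambda_i+\sum_{l\ne i}\log|\lambda_i-\lambda_l|$ and
\begin{equation}\label{Ii}
\cI_i=\big\{a\in[0,ML/\lambda_i]:\ U_j-U_i\le a(\lambda_j-\lambda_i)+8L\ \text{ for all }j\big\}.
\end{equation}
We will see that $\cI_i$ is a confidence interval for $v_i^\top Av_i$. Call $\lambda$ \emph{regular} if its entries are distinct and lie in $[e^{-L},e^L]$, and every $\cI_i$ is nonempty. If $\lambda$ is not regular, set $T(\lambda)=\bot$. Otherwise define $T(\lambda)$ as follows, with $c_0$ the constant of Lemma~\ref{HCIZ} and $\zeta=e^{-7L^2}$.

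\begin{enumerate}
\item[(1)] Cut each dyadic interval $[2^q,2^{q+1})$, $q\in\mathbb Z$, into $\lceil\sqrt M\rceil$ equal half-open \emph{pieces}.
\item[(2)] For each piece $P$ containing an eigenvalue, let $|P|$ be its length and $D_P$ the diameter of $\bigcup_{i:\lambda_i\in P}\cI_i$. Cut $P$ into $1+\lfloor L^2|P|D_P/c_0\rfloor$ equal half-open \emph{cells}.
\item[(3)] An occupied cell $[x,x+w)$ defines a \emph{block} $B=\{i:x\le\lambda_i<x+w\}$. Put $k=|B|$ and $e_i=(\lambda_i-x)/w$ for $i\in B$. Record $x$, $w$ and $k$.
\item[(4)] If $k>L$, also record $\lfloor\zeta^{-1}\sum_{i\in B}e_i^j\rfloor$ for $j\in[L]$. If $k\le L$, record $\lfloor e_i/\zeta\rfloor$ for $i\in B$.
\end{enumerate}

The value $T(\lambda)$ is the list of these records, and $\cT$ is the range of $T$. For $t\ne\bot$, let $Q_t$ be the law on $\{\lambda:T(\lambda)=t\}$ with density proportional to $\omega$. If this set is null, or if $t=\bot$, let $Q_t$ be any fixed law. Neither $T$ nor $Q_t$ depends on $\Sigma$.

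\begin{theorem}[Approximate sufficiency]\label{T1}
For all $n,d\ge1$ we have $\log|\cT|\le Cp_*L^7$. For every $\Sigma\in\Theta_\kappa$ and $\lambda\sim\cW_n(\Sigma)$,
\begin{equation}\label{suff}
\EE\,\TV\big\{\mathcal L(\lambda\mid T(\lambda)),\,Q_{T(\lambda)}\big\}\le\delta.
\end{equation}
In particular, a draw from $Q_{T(\lambda)}$ has law within $\delta$ of $\cW_n(\Sigma)$.
\end{theorem}

\begin{remark}
The exponent $1/2$ has a geometric source. The points $(\lambda_i,v_i^\top Av_i)$ lie near a decreasing curve, and on each dyadic range this curve stays in a rectangle of area about $M$. A monotone curve in such a rectangle is covered by about $\sqrt M$ rectangles of unit area. Within a rectangle of small area the eigenvectors mix, and the likelihood depends only on a few power sums.
\end{remark}

\subsection{Privatized spectrum and release procedure}\label{S32}

We first describe how to privatize a Borel map $\cA:\RR^{n'\times d}\to\cT$ with finite range. For a matrix $X$ with at least $n'+2$ rows, let $O$ be Haar distributed on the rotations of the sample space that fix the all-ones vector $\mathbf 1$. Put
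\[
\eta=\frac{\delta}{8|\cT|},\qquad b=\log\frac2\eta,\qquad r=\Big\lfloor\frac{4b}\eps\Big\rfloor+1,\qquad
w_t(X)=\eta+\PP_O\big\{\cA((OX)_{[n']})=t\big\}.
\]
On input $X\in\RR^{N\times d}$, output $t\in\cT$ with probability proportional to $e^{u_t(X)}$, where
\begin{equation}\label{score}
u_t(X)=\max_{|J|\le r}\ \min_{J'\supseteq J,\ |J'|\le r}\Big\{\log w_t(X_{-J'})+\frac\eps4|J'|-\frac\eps2|J|\Big\},\qquad J,J'\subseteq[N].
\end{equation}

\begin{lemma}[Conversion]\label{convert}
Suppose $N-n'\ge Cb\,\eps^{-2}\log^2(N/\delta)$. Then this mechanism is $\eps$-DP. If the rows of $X$ are i.i.d.\ Gaussian, its output has law within $\delta$ of $\mathcal L(\cA(X_{[n']}))$.
\end{lemma}

Applying Lemma~\ref{convert} to a rounding of all $K$ eigenvalues would require more than $K/\eps^2$ extra rows. Algorithm~\ref{alg} applies it to $T$ instead.

\begin{algorithm}[H]
\caption{Privatized spectrum}\label{alg}
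\begin{algorithmic}[1]
\REQUIRE Data $X\in\RR^{N\times d}$ and parameters $n,\eps,\delta,\kappa$.
\STATE Put $\eps_0=\eps\vee\sqrt{p_*/n}$. Keep $N_0=n+1+\lceil C_1L^9p_*/\eps_0^2\rceil$ rows, chosen uniformly without replacement.
\STATE Construct $T$ and $(Q_t)$ with accuracy $\delta/2$. Let $\cA$ map $n'=n+1$ rows to the value of $T$ at the $K$ largest eigenvalues of their centered scatter matrix.
\STATE Draw $t$ from the kept rows using \eqref{score}, with parameters $\eps_0$ and $\delta/2$.
\ENSURE A draw $\tilde\lambda$ from $Q_t$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Private release]\label{T2}
If
\[
N-n\ \ge\ CL^9\min\Big\{\frac{p_*}{\eps^2},\ \frac{\sqrt{np_*}}{\eps}\Big\},
\]
then Algorithm~\ref{alg} is $\eps$-DP on all of $\RR^{N\times d}$ and is a $\delta$-accurate release of $\cW_n$.
\end{theorem}

\subsection{Optimality}

\begin{theorem}[Lower bounds]\label{T3}
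Let $n_0\ge C$, $\kappa\ge C(1+d/n_0)$, $\delta\le1/200$ and $p_0=d\wedge\sqrt{n_0}$.
\begin{enumerate}
\item[(a)] Any statistic $T$ with finite range $\cT$ and any laws $(Q_t)$ satisfying \eqref{suff} on $\Theta_\kappa$ for $n=n_0$ have $\log|\cT|\ge cp_0/\log n_0$.
\item[(b)] Any $\eps$-DP, $\delta$-accurate release of $\cW_{n_0}$ uses $N\ge c\sqrt{n_0p_0}/(\eps\log^{3/2}n_0)$ observations.
\item[(c)] Suppose that $\delta\le1/n_0$ and
\[
1\le m\le\frac{c}{\log^3n_0}\min\Big\{\frac{p_0}{\eps^2},\ \frac{\sqrt{n_0p_0}}{\eps}\Big\}.
\]
Then for at least half of the integers $n\in[n_0,2n_0)$, there is no $\eps$-DP, $\delta$-accurate release of $\cW_n$ from $n+m$ observations.
\end{enumerate}
\end{theorem}

When $d\lesssim n$ we have $p_*\asymp d\wedge\sqrt n$. Theorems~\ref{T1} and~\ref{T2} are then optimal up to logarithms, already for bounded $\kappa$. Theorem~\ref{T2} and part (c) give the precise meaning of \eqref{rate}. For $d\asymp n$, part (b) shows that $N/n\to\infty$ is necessary when $\eps=o(n^{-1/4}\log^{-3/2}n)$, even for constant $\delta$.

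\subsection{Power study}

\begin{assumption}[High dimensions]\label{A2}
As $N\to\infty$, we have $d/N\to y\in(0,\infty)$, $\log\kappa=O(\log N)$ and $\eps\ge N^{-1/4}\log^5N$.
\end{assumption}

\begin{corollary}\label{cor}
Under Assumptions~\ref{A1}--\ref{A2}, there are $n=(1-o(1))N$ and an $\eps$-DP vector $\tilde\lambda$, computed from $N$ observations, such that for large $N$
\[
\sup_{\mu}\ \sup_{\Sigma\in\Theta_\kappa}\ \sup_{0\le\varphi\le1}\big|\EE\varphi(\tilde\lambda)-\EE_{\lambda\sim\cW_n(\Sigma)}\varphi(\lambda)\big|\le1/N.
\]
In particular, the following hold for this single release.
\begin{enumerate}
\item[(1)] Every limit in distribution for a function of $\lambda$ holds for the same function of $\tilde\lambda$. This includes the central limit theorems of \cite{BS,BJYZ} and the Tracy--Widom law of \cite{J}.
\item[(2)] The largest-root test is consistent against $\Sigma=I_d+hvv^\top\in\Theta_\kappa$, with $|v|=1$, for every fixed $h>\sqrt y$.
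\item[(3)] Some randomized test of \eqref{H} based on $\tilde\lambda$ has asymptotic level $\alpha$ and asymptotic power at least $1-\Phi(z_{1-\alpha}-\beta^2/2)$, uniformly over $\Sigma\in\Theta_\kappa$ with $\|\Sigma-I_d\|_F\ge\beta\sqrt{d/N}$. Here $\Phi$ is the standard normal distribution function and $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$.
\end{enumerate}
\end{corollary}

The separation in (3) is the minimax rate without privacy \cite{CM}. A spike as in (2) moves a spectral average by only $O(1/n)$, far below the $n^{-1/2}$ resolution of the statistics in \cite{SZZZ}.

\section{Concluding remarks}\label{S4}

In the proportional regime, the sample spectrum carries about $\sqrt n$ bits of information on $\Sigma$, and this number sets the cost of publishing it privately. Our results are information-theoretic. The statistic $T$ is elementary to evaluate, but the scores \eqref{score} are not efficiently computable, and we have not optimized the logarithmic factors. Three questions remain open: whether \eqref{rate} can be attained in polynomial time, what holds for non-Gaussian populations, and whether $p_*$ can be replaced by $\sqrt n$ when $d/n\to\infty$.

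\appendix
\section{Proof of main results}\label{AA}

\subsection{Proof of Theorem~\ref{T1}}

Since $C_0$ is large, each fixed polynomial in $M,\kappa,1/\delta$ that occurs below is at most $e^{L/10}$.

\medskip\noindent\textbf{Step 1.} \emph{Count the blocks.}
Let $\lambda$ be regular, $a\in\cI_i$ and $a'\in\cI_j$. Adding the two inequalities from \eqref{Ii} gives
\begin{equation}\label{mono}
(a'-a)(\lambda_j-\lambda_i)\le16L.
\end{equation}
Fix a dyadic interval $[x,2x)$. Its pieces are $P_1<\dots<P_R$, of length $h=x/R$, where $R=\lceil\sqrt M\rceil$. For an occupied piece $P_s$, let $a_s^-\le a_s^+$ be the extreme points of $\bigcup_{\lambda_i\in P_s}\cI_i$. They lie in $[0,ML/x]$. By \eqref{mono}, $a_{s'}^+\le a_s^-+16L/h$ whenever $s'\ge s+2$.

Over the occupied pieces with index of a given parity, the sum of $a_s^+-a_s^-$ therefore telescopes to at most $ML/x+16LR/h$. Adding the two parities,
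\[
\sum_s hD_{P_s}\le2(ML/R+16LR)\le34LR.
\]
So $[x,2x)$ contains at most $CL^3\sqrt M$ occupied cells. Only $O(L)$ dyadic intervals meet $[e^{-L},e^L]$, so there are at most $K\wedge CL^4\sqrt M$ blocks.

Since $|P|D_P\le ML$, a triple $(x,w,k)$ is specified by $O(L)$ bits. Each block has at most $L$ further records, of $O(L^2)$ bits each. Hence $\log|\cT|\le Cp_*L^7$.

\medskip\noindent\textbf{Step 2.} \emph{Locate the diagonal entries $a_i:=v_i^\top Av_i\in(0,\kappa]$.}
We claim that
\begin{equation}\label{Ev}
\cE:=\{\lambda\text{ is regular and }a_i\in\cI_i\text{ for all }i\}\quad\text{satisfies}\quad\PP(\cE^c)\le e^{-L/3}.
\end{equation}
Write $X=Z\Sigma^{1/2}$ with $Z$ standard Gaussian. By Gaussian concentration, $\|Z\|^2\le2ML$ except with probability $e^{-L/2}$. The $K$th singular value of $Z$ is below $s$ with probability at most $K^{3/2}s$. Indeed, in that case some column of a fixed $K\times K$ submatrix is within $\sqrt K s$ of the span of the others. If $u_i$ is the $i$th left singular vector of $X$, then $\lambda_ia_i=|Z^\top u_i|^2/2$. Thus, except with probability $(1+K^{3/2}\kappa^{1/2})e^{-L/2}$,
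\begin{equation}\label{range}
e^{-L}\le\lambda_i\le e^L\quad\text{and}\quad\lambda_ia_i\le ML\qquad\text{for all }i.
\end{equation}

For the rest of this step, label the eigenpairs in uniformly random order. The density of Lemma~\ref{dens} is then valid on all of $(0,\infty)^K$. Given $V$ and $(\lambda_l)_{l\ne i}$, the density of $\lambda_i$ is $q/z_i$, where
\[
q(x)=x^\nu e^{-a_ix}|g(x)|,\qquad g(x)=\prod_{l\ne i}(x-\lambda_l),\qquad z_i=\int_0^\infty q(x)\,dx.
\]
The event $\{\lambda_i\le e^L,\ q(\lambda_i)<e^{-2L}z_i\}$ therefore has probability at most $e^{-L}$. Off these $K$ events, and on \eqref{range},
\begin{equation}\label{up}
e^{U_i-a_i\lambda_i}=q(\lambda_i)\ge e^{-2L}z_i.
\end{equation}

We bound $z_i$ from below by integrating near another eigenvalue. Let $j\ne i$, $\xi=e^{-2L}$ and $S=[\lambda_j,\lambda_j+\xi]$. Markov's inequality for polynomials gives $\sup_S|g'|\le2K^2\xi^{-1}\sup_S|g|$. So $|g|\ge\frac12\sup_S|g|$ on a subinterval of length $\xi/(4K^2)$, and
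\[
\int_S|g|\ge\frac{\xi}{8K^2}\sup_S|g|\ge\frac{\xi^2}{16K^4}|g'(\lambda_j)|.
\]
Because $\nu\ge-1/2$ and $\lambda_j\ge e^{-L}$, we have $x^\nu e^{-a_ix}\ge\frac12\lambda_j^\nu e^{-a_i\lambda_j}$ on $S$. Also $\lambda_j^\nu|g'(\lambda_j)|=e^{U_j}/|\lambda_j-\lambda_i|\ge e^{U_j-L}$. It follows that $z_i\ge e^{U_j-a_i\lambda_j-6L}$. With \eqref{up}, this gives $U_j-U_i\le a_i(\lambda_j-\lambda_i)+8L$, and \eqref{Ev} follows.

\medskip\noindent\textbf{Step 3.} \emph{Bound the off-diagonal entries.}
Return to decreasing labels and fix $i\ne j$. Let $D(\lambda)=D_P$ if $\lambda$ is regular and $\lambda_i,\lambda_j$ lie in the same piece $P$, and let $D(\lambda)=\infty$ otherwise. On $\cE$ we have $|a_i-a_j|\le D$.

Condition on $\lambda$, on the other eigenvectors, and on the plane spanned by $v_i$ and $v_j$. Let $\gamma\ge0$ be the eigenvalue gap of the compression of $A$ to this plane, and let $\vartheta$ be the angle between $v_i$ and its top eigenvector. Then
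\[
a_i-a_j=\gamma\cos2\vartheta,\qquad|v_i^\top Av_j|\le\gamma/2.
\]
By Lemma~\ref{dens}, $\vartheta$ has conditional density proportional to $\exp(\beta\cos2\vartheta)$, where $\beta=\gamma(\lambda_j-\lambda_i)/2$. The shift $\vartheta\mapsto\vartheta+\pi/2$ reverses the sign of $\cos2\vartheta$. For events depending only on $|\cos2\vartheta|$, we may thus replace this weight by $\cosh(\beta\cos2\vartheta)$, which is nondecreasing in $|\cos2\vartheta|$. So $|\cos2\vartheta|\ge1/2$ has conditional probability at least its uniform value $2/3$. Consequently
\[
\PP(|v_i^\top Av_j|>D)\le\PP(\gamma>2D)\le\tfrac32\PP(|a_i-a_j|>D)\le\tfrac32e^{-L/3}.
\]

For a block $B$ inside a piece $P$, let $A_B=(v_i^\top Av_j)_{i,j\in B}$, and let $a$ be one of its diagonal entries. On $\cE$ and off the events just bounded, every entry of $A_B-aI$ is at most $D_P$ in absolute value. By construction, $wD_P\le c_0/L^2$. Hence, with probability at least $1-2K^2e^{-L/3}\ge1-\delta/2$, the spectrum is regular and
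\begin{equation}\label{hot}
\min_{a\in[0,\kappa]}w\|A_B-aI\|\le c_0k/L^2\qquad\text{for every block }B.
\end{equation}

\medskip\noindent\textbf{Step 4.} \emph{Show that the likelihood is nearly constant given $T$.}
Fix $t\ne\bot$. It determines the cells and the blocks. Let $\mathcal V_t$ be the set of frames $V$ satisfying \eqref{hot} for these blocks. Conditionally on $\{T=t,\ V\in\mathcal V_t\}$, the density of $\lambda$ on $\{T=t\}$ is proportional to $\omega F_t$, where
\[
F_t(\lambda)=\int_{\mathcal V_t}e^{-\sum_i\lambda_ia_i}\,dV=\int_{\mathcal V_t}\prod_B\cH\big(-A_B,\diag(\lambda_B)\big)\,dV.
\]
The second equality holds because both $dV$ and $\mathcal V_t$ are invariant under orthogonal transformations of the columns within each block.

Fix $V\in\mathcal V_t$ and a block $B$. With $E=\diag(e_i)_{i\in B}$ and $a$ the minimizer in \eqref{hot},
\[
\log\cH\big(-A_B,\diag(\lambda_B)\big)=-x\Tr A_B-wa\Tr E+\log\cH\big(-w(A_B-aI),E\big).
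\]
Let $\lambda$ range over $\{T=t\}$. If $k\le L$, each $\lambda_i$ with $i\in B$ varies by at most $e^L\zeta$, so the left side varies by at most $L\kappa e^L\zeta$. If $k>L$, Lemma~\ref{HCIZ} applies with $\ell=L$, because $\log k\le L$. The variation is then at most $\kappa e^L\zeta+2^{1-L}k^2+k^{6L}\zeta$.

Summing over at most $K$ blocks, $\log F_t$ varies by at most $\delta/2$ on $\{T=t\}$. The conditional law of $\lambda$ given $\{T=t,\ V\in\mathcal V_t\}$ is therefore within $\delta/2$ of $Q_t$, and so
\[
\TV\{\mathcal L(\lambda\mid T=t),Q_t\}\le\delta/2+\PP(V\notin\mathcal V_t\mid T=t).
\]
Averaging over $t$ and using Step 3 proves \eqref{suff}.\qed

\subsection{Proof of Lemma~\ref{convert}}

Put $m=N-n'$. The hypothesis ensures that $r\le m/2$.

\medskip\noindent\textbf{Step 1.} \emph{Privacy.}
We have $\log\eta\le\log w_t\le\log\eta+b$. In \eqref{score}, the choice $J=\emptyset$ gives at least $\log\eta$, while any $J$ with $|J|=r$ gives less. So every maximizing $J$ has $|J|<r$.

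Suppose $X'$ differs from $X$ in row $i$, and let $J$ be a maximizer for $X$. For $X'$ use $J\cup\{i\}$. The inner minimum is then over a subfamily of the sets $J'$, and $X'_{-J'}=X_{-J'}$ for each of them. Hence $u_t(X')\ge u_t(X)-\eps/2$. By symmetry, each weight $e^{u_t}$ and the sum of the weights change by a factor of at most $e^{\eps/2}$. The mechanism is thus $\eps$-DP.

\medskip\noindent\textbf{Step 2.} \emph{Delete a fixed set of rows.}
Call $J$ \emph{bad} for $t$ if $|\log w_t(X_{-J})-\log w_t(X)|>\eps|J|/4$. Let $1\le k=|J|\le r$, $\gamma=\eps k/8$ and $s=4k\log(N/\delta)$. We claim that for i.i.d.\ Gaussian rows,
\begin{equation}\label{bad}
\EE\big[\{w_t(X)+w_t(X_{-J})\}\mathbf 1_{\{J\text{ bad}\}}\big]\le4e^{\gamma-s}\,\EE w_t(X).
\end{equation}
The function $w_t$ is invariant under row permutations. For an odd permutation, one sees this by also swapping two rows of $O$ outside $[n']$. We may therefore take $J$ to be the last $k$ indices. For a Haar rotation $O$ fixing $\mathbf 1$, the matrix $OX$ has the same law as $X$. So it suffices to prove \eqref{bad} with $X$ replaced by $OX$, where $X$ is fixed and $O$ is random.

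Use the groups $\GG_S$ defined before Lemma~\ref{dec}. The function $\phi(O)=\eta+\mathbf 1\{\cA((OX)_{[n']})=t\}$ is $\GG_{[N]\setminus[n']}$-invariant, and $w_t(OX)=\EE\phi$. The ratio $R(O)=w_t((OX)_{-J})/\EE\phi$ is the average of $\phi(O'O)/\EE\phi$ over $O'\in\GG_{J^c}$.

For an event $\mathcal F$ defined in terms of $R$, the function $h=\mathbf 1_{\mathcal F}+e^{-s}$ is $\GG_{J^c}$-invariant. Thus $\EE[Rh]=\EE[\phi h]/\EE\phi$. Lemma~\ref{dec}, with $2s$ in place of $s$, gives
\[
\Big|\log\frac{\EE[R\mathbf 1_{\mathcal F}]+e^{-s}}{\PP(\mathcal F)+e^{-s}}\Big|\le Cs\sqrt{b/m}\le\gamma.
\]
Take $\mathcal F=\{R>e^{2\gamma}\}$ and put $z=\EE[R\mathbf 1_{\mathcal F}]\ge e^{2\gamma}\PP(\mathcal F)$. Then $z+e^{-s}\le e^{-\gamma}z+e^{\gamma-s}$, so $\PP(\mathcal F)\le z\le e^{\gamma-s}$. For $\mathcal F=\{R<e^{-2\gamma}\}$, the same argument with the roles of $z$ and $\PP(\mathcal F)$ exchanged gives $z\le\PP(\mathcal F)\le e^{\gamma-s}$. This proves \eqref{bad}.

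\medskip\noindent\textbf{Step 3.} \emph{Accuracy.}
Taking $J=\emptyset$, and then $J'=J$, in \eqref{score} shows that
\[
\min_{|J|\le r}\{\log w_t(X_{-J})+\eps|J|/4\}\le u_t(X)\le\max_{|J|\le r}\{\log w_t(X_{-J})-\eps|J|/4\}.
\]
If $e^{u_t}<w_t(X)$, some $J$ is therefore bad. If $e^{u_t}>w_t(X)$, then $e^{u_t}\le w_t(X_{-J})$ for some bad $J$. In both cases $|e^{u_t}-w_t(X)|\le\sum_{J\text{ bad}}\{w_t(X)+w_t(X_{-J})\}$. Since $\sum_tw_t\le2$, \eqref{bad} yields
\[
\sum_t\EE|e^{u_t}-w_t(X)|\le8\sum_{k\ge1}N^ke^{k/8}(\delta/N)^{4k}\le\delta/2.
\]
The numbers $f_t=w_t(X)-\eta$ form a probability vector whose expectation is $\mathcal L(\cA(X_{[n']}))$. After normalization, $(e^{u_t})$ is within total variation distance $\sum_t|e^{u_t}-f_t|$ of $(f_t)$. The expectation of this sum is at most $\delta/2+\delta/8$.\qed

\subsection{Proof of Theorem~\ref{T2} and Corollary~\ref{cor}}

By Theorem~\ref{T1}, $b\le Cp_*L^7$. Since $p_*/\eps_0^2\le n$, we have $N_0\le2C_1L^9n$, so $\log(2N_0/\delta)\le CL+\log C_1$. For $C_1$ large, Lemma~\ref{convert} thus applies to the $N_0$ kept rows with parameters $\eps_0\le1$ and $\delta/2$.

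If $\eps\ge\sqrt{p_*/n}$, then $\eps_0=\eps$, and the hypothesis gives $N\ge N_0$. Otherwise the hypothesis gives $N\ge2\eps_0N_0/\eps$. In both cases Lemma~\ref{sub} shows that $t$ is $\eps$-DP; in the second we use $e^{\eps_0}-1\le2\eps_0$. The output $\tilde\lambda$ is a post-processing of $t$.

Under Assumption~\ref{A1}, the law of $t$ is within $\delta/2$ of that of $T(\lambda)$, where $\lambda\sim\cW_n(\Sigma)$. By Theorem~\ref{T1}, the law of $\tilde\lambda$ is within $\delta$ of $\cW_n(\Sigma)$. This proves Theorem~\ref{T2}.

For the corollary take $\delta=1/N$. Then $N-n=O(\sqrt N\eps^{-2}\log^9N)=O(N/\log N)$ suffices, which gives the displayed bound and (1). Under the spike in (2), $\lambda_1/n\to(1+h)(1+y/h)>(1+\sqrt y)^2$ in probability \cite{Pa}, and $(1+\sqrt y)^2$ is the null limit. This gives (2).

By \cite[Theorem 4]{CM}, there is a test on $n$ centered Gaussian observations with asymptotic level $\alpha$ whose minimal power over $\|\Sigma-I_d\|_F\ge\beta\sqrt{d/n}$ tends to $1-\Phi(z_{1-\alpha}-\beta^2/2)$. It is a function of $XX^\top$. This matrix has the law of $O\diag(\lambda,0)O^\top$, with $O$ an independent Haar matrix in $O(n)$. Substituting $\tilde\lambda$ for $\lambda$ and using $n/N\to1$ gives (3).\qed

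\subsection{Proof of Theorem~\ref{T3}}

Let $\tau=C_2n_0^{-1/2}\log n_0$ with $C_2$ large, and let $p=d\wedge\lfloor1/(5\tau)\rfloor\ge cp_0/\log n_0$. Draw $\theta$ uniformly from $[-1,1]^p$. Take $\mu=0$ and
\[
\Sigma_\theta=\diag(a_1^{-1},\dots,a_p^{-1},\sigma^2,\dots,\sigma^2),\qquad a_j=1+(4j+\theta_j)\tau\in[1,2],\qquad\sigma^2=\frac{c_1}{1+d/n_0},
\]
with $c_1$ small. Then $\Sigma_\theta\in\Theta_\kappa$.

Let $\Lambda_n$ be the spectrum of the first $n$ observations, $\hat\theta_n=\EE[\theta\mid\Lambda_n]$, and $\Gamma(n)=\EE|\hat\theta_n|^2\le p$. Given $\theta$ and $\Lambda_n$, the matrix $XX^\top$ is a Haar conjugate of a fixed diagonal matrix. So $\theta\to\Lambda_n\to\Lambda_{n-1}$ is a Markov chain, and
\begin{equation}\label{inc}
\Gamma(n)-\Gamma(n-1)=\EE|\hat\theta_n-\hat\theta_{n-1}|^2\ge0.
\end{equation}

\medskip\noindent\textbf{Step 1.} \emph{Show that $\Gamma(n_0)\ge p/25$.}
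In this step $n=n_0$. Write $XX^\top=Z_1\diag(a)^{-1}Z_1^\top+W$, where $W=\sigma^2Z_2Z_2^\top$ and $Z_1,Z_2$ are independent standard Gaussian matrices. For small $c_1$, $\|W\|\le n/4$ with probability at least $0.99$.

For $x\ge n/2$, let $G_x$ be the matrix obtained by applying $s\mapsto1/(x-(s\wedge n/4))$ to $W$. Then $\|G_x\|\le4/n$. The function $\psi(x)=\EE\Tr G_x$ is continuous, does not depend on $\theta$, satisfies $\psi(n/2)\ge2$, and tends to zero. Fix $j\le p$, choose $x_j\ge n/2$ with $\psi(x_j)=1+4j\tau$, and write
\[
Z_1^\top G_{x_j}Z_1-\diag(a)=H+D,\qquad D=\diag\big((4(j-l)-\theta_l)\tau\big)_{l\le p},
\]
where $H=Z_1^\top G_{x_j}Z_1-\psi(x_j)I$. When $\|W\|\le n/4$, Sylvester's law of inertia shows that the number of eigenvalues of $XX^\top$ above $x_j$ equals the number of positive eigenvalues of $H+D$.

As a function of $Z_2$, $\Tr G_x$ is a sum of at most $n$ functions of the singular values, each $Cn^{-3/2}$-Lipschitz, plus a constant. It is therefore $(C/n)$-Lipschitz in Frobenius norm, and the Gaussian Poincar\'e inequality bounds its variance by $C/n^2$. Hence
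\[
\EE H_{kl}^2\le2\EE\Tr G_{x_j}^2+\mathrm{Var}(\Tr G_{x_j})\le C/n.
\]
Fix $\theta$ with $|\theta_j|\ge1/2$. Then $|D_{ll}|\ge(|j-l|+1/2)\tau$ for all $l$, so
\[
\EE\big\||D|^{-1/2}H|D|^{-1/2}\big\|_F^2\le\frac{C\log^2n}{n\tau^2}\le0.01.
\]
When this norm is below one, $H+D$ has the same inertia as $D$, which has $j-1+\mathbf 1_{\{\theta_j<0\}}$ positive entries. So $s_j:=\mathrm{sign}(x_j-\lambda_j)$ equals $\mathrm{sign}(\theta_j)$ with probability at least $0.98$. Averaging over $\theta$ gives
\[
\EE[\hat\theta_{n,j}s_j]=\EE[\theta_js_j]\ge0.96\cdot\tfrac38-\tfrac18>\tfrac15.
\]
The claim follows from the Cauchy--Schwarz inequality.

\medskip\noindent\textbf{Step 2.} \emph{Transfer to an accurate output, and prove (a).}
Let $n\ge n_0$. Suppose that, for every $\theta$, the law of $Y$ is within $\delta$ of $\cW_n(\Sigma_\theta)$, and put $\tilde\theta=\EE[\theta\mid Y]$. Evaluating the estimator $\hat\theta_n$ at $Y$ increases its mean squared error by at most $4p\delta$. Hence
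\begin{equation}\label{tr}
\EE|\tilde\theta|^2\ge\Gamma(n)-4p\delta\ge p/50.
\end{equation}
In (a), take $Y\sim Q_{T(\lambda)}$. Independence of the $\theta_j$ and Pinsker's inequality bound the mutual information from below:
\[
\log|\cT|\ge I(\theta;Y)\ge\sum_jI(\theta_j;Y)\ge\tfrac12\EE|\tilde\theta|^2\ge p/100.
\]

\medskip\noindent\textbf{Step 3.} \emph{Use privacy, and prove (b).}
Now let $Y$ also be $\eps$-DP in $X\in\RR^{N\times d}$. Define $\xi_i\in\RR^p$ by
\[
\xi_{ij}=\frac{\tau(1-\theta_j^2)}{4a_j}(1-a_jX_{ij}^2).
\]
Given $\theta$, these variables are independent and centered, with variance at most $\tau^2$. The function $g_j(\theta)=\EE[\tilde\theta_j\mid\theta]$ is smooth, and integration by parts gives $\EE[\theta_jg_j]=\frac12\EE[(1-\theta_j^2)\partial_jg_j]$. Differentiating the Gaussian likelihood, we obtain
\[
\EE|\tilde\theta|^2=\EE\langle\theta,\tilde\theta\rangle=\sum_{i\le N}\EE\langle\tilde\theta-z_i,\xi_i\rangle
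\]
for any bounded functions $z_i$ of $X_{-\{i\}}$.

Let $\tilde\theta'$ be computed in the same way as $\tilde\theta$ after row $i$ is redrawn. Given $\theta$, the pair $(\tilde\theta',z_i)$ is independent of $\xi_i$ and has the law of $(\tilde\theta,z_i)$. Given both datasets, the laws of $\tilde\theta$ and $\tilde\theta'$ have density ratio in $[e^{-\eps},e^\eps]$. Therefore
\[
\EE\langle\tilde\theta-z_i,\xi_i\rangle\le\EE\langle\tilde\theta'-z_i,\xi_i\rangle+2\eps\,\EE|\langle\tilde\theta'-z_i,\xi_i\rangle|\le2\eps\tau\big(\EE|\tilde\theta-z_i|^2\big)^{1/2}.
\]
Together with \eqref{tr}, this gives
\begin{equation}\label{fp}
p/50\le2\eps\tau\sum_{i\le N}\big(\EE|\tilde\theta-z_i|^2\big)^{1/2}.
\end{equation}
The choice $z_i=0$ yields $N\ge\sqrt p/(100\eps\tau)$, which is (b).

\medskip\noindent\textbf{Step 4.} \emph{Prove (c).}
By \eqref{inc}, $\sum_{n_0\le n<2n_0}\{\Gamma(n+m)-\Gamma(n)\}\le mp$. So at least half of these $n$ satisfy $\Gamma(n+m)-\Gamma(n)\le2mp/n_0$. Fix such an $n$, put $N=n+m$, and suppose that $\mathcal M$ is an $\eps$-DP, $\delta$-accurate release.

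Let $Y=\mathcal M(XO)$, with $O$ an independent Haar matrix in $O(d)$. This is still $\eps$-DP and $\delta$-accurate. Given $\theta$, the law of $XO$ is orthogonally invariant on both sides, so $\theta\to\Lambda_N\to Y$ is a Markov chain. With \eqref{tr}, this gives
\[
\EE|\hat\theta_N-\tilde\theta|^2=\Gamma(N)-\EE|\tilde\theta|^2\le\Gamma(N)-\Gamma(n)+4p\delta.
\]
Let $z_i$ be the estimator $\hat\theta_{N-1}$ evaluated at the spectrum of $X_{-\{i\}}$. By \eqref{inc} and exchangeability, $\EE|\hat\theta_N-z_i|^2\le\Gamma(N)-\Gamma(n)$. Hence
\[
\EE|\tilde\theta-z_i|^2\le\min\{16mp/n_0,\ 4p\}\le48mp/N.
\]
Now \eqref{fp} gives $m(2n_0+m)\ge cp/(\eps\tau)^2\ge cn_0p_0/(\eps^2\log^3n_0)$. This contradicts the bound on $m$ when the constant in (c) is small enough.\qed

\section{Technical lemmas}\label{AB}

Rotation groups carry the Frobenius metric, with Laplacian $\Delta$ and heat semigroup $P_t=e^{t\Delta}$. The gradient $\nabla f(O)$ is the element of the Lie algebra with $\langle\nabla f(O),\Omega\rangle=\frac d{dt}f(e^{t\Omega}O)|_{t=0}$ for all $\Omega$ in the Lie algebra. Unless stated otherwise, $\EE$ refers to Haar measure.

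\begin{lemma}[Dependence on few power sums]\label{HCIZ}
There is $c_0\in(0,1)$ with the following property. Let $k\ge3$ and $1\le\ell\le k$, and let $G$ be a symmetric $k\times k$ matrix with $\|G\|\le c_0k/(\ell\log k)$. Let $E,E'$ be diagonal with entries in $[0,1]$, and suppose $|\Tr E^j-\Tr E'^j|\le\zeta$ for $j\in[\ell]$. Then
\[
|\log\cH(G,E)-\log\cH(G,E')|\le2^{1-\ell}k^2+k^{6\ell}\zeta.
\]
\end{lemma}

\begin{proof}
Let $F(O)=\Tr(GOEO^\top)$, so that $|F|\le k^2$. Changing the sign of a column of $O$ does not change $F$, so we may work on $SO(k)$.

\medskip\noindent\textbf{Step 1.} \emph{Invert the Laplacian.}
The group $SO(k)$ has Ricci curvature $\rho=(k-2)/4$ \cite[Appendix F]{AGZ} and diameter at most $\pi\sqrt k$. The reverse Poincar\'e inequality \cite[Theorem 4.7.2]{BGL} gives $|\nabla P_tW|^2\le\rho(e^{2\rho t}-1)^{-1}\|W\|_\infty^2$. If $\EE W=0$, it follows that
\[
\|P_tW\|_\infty\le\min\big\{1,\ \pi k(e^{2\rho t}-1)^{-1/2}\big\}\|W\|_\infty.
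\]
Integrating in $t$, we get $\|(-\Delta)^{-1}W\|_\infty\le Ck^{-1}\log k\,\|W\|_\infty$.

\medskip\noindent\textbf{Step 2.} \emph{Expand in cumulants.}
Set $W_0=F$ and, recursively,
\[
\psi_j=(-\Delta)^{-1}(W_j-\EE W_j),\qquad W_{j+1}=\langle\nabla F,\nabla\psi_j\rangle.
\]
Polynomials of bounded degree in the entries of $O$ form a finite-dimensional, translation-invariant space. By induction, $W_j$ and $\psi_j$ are therefore polynomials of degree at most $2j+2$.

For skew-symmetric $\Omega$, the function $t\mapsto\psi_j(e^{t\Omega}O)$ is a trigonometric sum with frequencies at most $(2j+2)\|\Omega\|$. By Bernstein's inequality, its derivative is at most $(2j+2)\|\Omega\|\|\psi_j\|_\infty$ in absolute value. Take $\Omega=\nabla F(O)=[G,OEO^\top]$, which has spectral norm at most $2\|G\|$. For $j<\ell$ and $c_0$ small, Step 1 gives
\[
\|W_{j+1}\|_\infty\le C\ell\,\|G\|\,\frac{\log k}k\,\|W_j\|_\infty\le\tfrac12\|W_j\|_\infty.
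\]
Let $\EE_z$ denote expectation under the density proportional to $e^{zF}$. Integration by parts gives $\EE_zW_j-\EE W_j=\EE_z[-\Delta\psi_j]=z\,\EE_zW_{j+1}$. Iterating,
\[
\frac d{dz}\log\EE e^{zF}=\sum_{j<\ell}z^j\,\EE W_j+z^\ell\,\EE_zW_\ell.
\]
So $\EE W_j=\chi_{j+1}/j!$ for $j<\ell$, where $\chi_j$ is the $j$th cumulant of $F$. Integrating over $z\in[0,1]$ yields
\begin{equation}\label{cum}
\Big|\log\cH(G,E)-\sum_{j\le\ell}\chi_j/j!\Big|\le2^{-\ell}k^2.
\end{equation}

\medskip\noindent\textbf{Step 3.} \emph{Express the cumulants in power sums.}
Write $F=\sum_ie_i\,o_i^\top Go_i$, where the columns $o_i$ of a Haar matrix in $O(k)$ are exchangeable. In the expansion of $\EE F^j$, the coefficient of $e_{i_1}\cdots e_{i_j}$ is at most $k^j$ in absolute value. It depends only on the partition of $[j]$ given by the coincidences among the indices, and there are at most $j^j$ partitions. By M\"obius inversion, the sum over the index tuples with a given partition is a combination of products of $\Tr E,\dots,\Tr E^j$, with absolute coefficients summing to at most $j!$.

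For $j\le\ell\le k$, $\EE F^j$ is thus a polynomial of degree at most $j$ in these power sums, with absolute coefficients summing to at most $k^{3j}$. By the moment--cumulant formula, the same holds for $\chi_j/j!$ with the bound $k^{4j}$. The power sums lie in $[0,k]$, so replacing $E$ by $E'$ changes $\chi_j/j!$ by at most $k^{5j}\zeta$. Summing over $j\le\ell$ and applying \eqref{cum} to both $E$ and $E'$ completes the proof.
\end{proof}

Let $\GG=\{O\in SO(N):O\mathbf 1=\mathbf 1\}$. For $S\subseteq[N]$, let $\GG_S$ be the subgroup that fixes every coordinate vector with index outside $S$. Invariance of a function always refers to left multiplication.

\begin{lemma}[Decorrelation]\label{dec}
Let $J\subseteq S\subseteq[N]$, with $|S|=m\ge3$ and $1\le|J|=k\le m/2$. Let $\phi,h$ be positive measurable functions on $\GG$, where $\phi$ is $\GG_S$-invariant and $h$ is $\GG_{J^c}$-invariant. Suppose $\sup\phi\le e^b\inf\phi$ and $\sup h\le e^s\inf h$, with $b>0$ and $s\ge k$. Then
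\[
\Big|\log\frac{\EE[\phi h]}{\EE\phi\,\EE h}\Big|\le Cs\sqrt{b/m}.
\]
\end{lemma}

\begin{proof}
\textbf{Step 1.} \emph{The gradients are nearly orthogonal.}
Assume first that $\phi$ and $h$ are smooth, and put $\alpha=\nabla\log\phi$ and $\beta=\nabla\log h$. We claim that, with $\rho^2=Cs/m$,
\begin{equation}\label{orth}
\big|\EE[\phi h\langle\alpha,\beta\rangle]\big|\le\rho\,\big(\EE[\phi h\|\alpha\|_F^2]\;\EE[\phi h\|\beta\|_F^2]\big)^{1/2}.
\end{equation}
Let $\Pi$ be the orthogonal projection onto the span of $\mathbf 1$ and the coordinate vectors indexed by $J$. The matrix $(I-\Pi)\alpha(I-\Pi)$ lies in the Lie algebra of $\GG_{J^c}$, so it is orthogonal to $\beta$. For $x\perp\mathbf 1$,
\[
|\Pi x|^2=|x_J|^2+\frac{(\sum_{j\in J}x_j)^2}{N-k}\le2|x_J|^2.
\]
The columns of $\alpha$ are orthogonal to $\mathbf 1$. Hence $|\langle\alpha,\beta\rangle|\le\sqrt2\|\Pi\alpha\|_F\|\beta\|_F\le2\|\alpha_J\|_F\|\beta\|_F$.

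Let $R$ be Haar distributed on $\GG_S$, and let $x$ be a unit vector. On $S$, the vector $Rx$ equals $\bar x\mathbf 1+\varrho v$, where $m\bar x^2\le1$, $0\le\varrho\le1$, and $v$ is a uniform unit vector in $\RR^S$ with zero sum. Let $g$ be a standard Gaussian vector in this zero-sum subspace. Jensen's inequality in $|g|^2$ gives
\[
\EE e^{(m-1)|v_J|^2/4}\le\EE e^{|g_J|^2/4}\le2^{k/2}.
\]
Under any law of $R$ with density at most $e^s$, a second use of Jensen's inequality bounds the mean of $|v_J|^2$ by $4(s+k)/(m-1)$. The mean of $|(Rx)_J|^2$ is then at most $Cs/m$.

Invariance of $\phi$ gives $\alpha(RO)=R\alpha(O)R^\top$. For fixed $O$, apply the last bound to each column of $\alpha(O)$, with density proportional to $h(RO)$. We obtain
\[
\EE[\phi h\|\alpha_J\|_F^2]=\EE_O\big[\phi(O)\,\EE_R\{h(RO)\|(R\alpha(O))_J\|_F^2\}\big]\le\frac{Cs}m\,\EE[\phi h\|\alpha\|_F^2].
\]
The Cauchy--Schwarz inequality now gives \eqref{orth}.

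\medskip\noindent\textbf{Step 2.} \emph{Run the heat flow.}
The quantity in the lemma is always at most $b\wedge s$, so we may assume $4\rho\sqrt{sb}\le b\wedge s$. With a common choice of sign, put $p=1\pm\rho\sqrt{s/b}$ and $q=1\pm\rho\sqrt{b/s}$. Both lie in $[3/4,5/4]$.

For $t>0$, the functions $\phi_t=(P_t\phi^p)^{1/p}$ and $h_t=(P_th^q)^{1/q}$ are smooth and have the same invariances and bounds as $\phi$ and $h$. Let $\alpha_t,\beta_t$ be their logarithmic gradients. We have $\partial_t\phi_t=\Delta\phi_t+(p-1)\phi_t\|\alpha_t\|_F^2$, and similarly for $h_t$. Thus
\[
\frac d{dt}\EE[\phi_th_t]=\EE\big[\phi_th_t\{(p-1)\|\alpha_t\|_F^2+(q-1)\|\beta_t\|_F^2-2\langle\alpha_t,\beta_t\rangle\}\big].
\]
Since $(p-1)(q-1)=\rho^2$, \eqref{orth} shows that this derivative is nonnegative for the plus sign and nonpositive for the minus sign. Letting $t\to0$ and $t\to\infty$ gives $\EE[\phi h]\le\|\phi\|_p\|h\|_q$ for the plus sign, and the reverse inequality for the minus sign.

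Finally, $e^{-b}\le\phi/\EE\phi\le e^b$ implies $|\log(\|\phi\|_p/\EE\phi)|\le b|p-1|/p\le2\rho\sqrt{sb}$. The same bound holds for $|\log(\|h\|_q/\EE h)|$. The total is $4\rho\sqrt{sb}\le Cs\sqrt{b/m}$.
\end{proof}

\end{document}
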